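\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Fact}{Fact}[section]
\newenvironment{Proof}{\noindent{\bf Proof }}{\hfill\rule{.6em}{.6em}\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FAN}{\mathrm{FAN}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{center}
{\Large Parenthesization Is Nearly Optimal for Matrix Chain Multiplication\\
in Arithmetic and Monotone Boolean Circuits}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The {\it matrix-chain multiplication} problem asks for the cheapest parenthesization of a product of $n\ge 2$ matrices. Much is known about finding that parenthesization quickly. Much less is known about whether a computation that follows {\it no} parenthesization could be cheaper. Let $m$ be the smallest dimension in the chain, and let $\OPT$ be the value of the textbook dynamic program. We prove four results:
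1) Over any fixed field, and for every $\varepsilon>0$, one explicit parenthesization, carried out with fast matrix multiplication, is within a factor $O(m^\varepsilon)$ of the best arithmetic circuit. The factor does not depend on $n$ or on the other dimensions.
2) Every arithmetic circuit for the product of $n$ matrices of size $w\times w$ has $\Omega(nw^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication.
3) If all dimensions are at least two, every monotone circuit for a Boolean chain has at least $\OPT/8$ AND gates. The bound becomes $(1-o(1))\OPT$ when the ratio of the second smallest dimension to the smallest tends to infinity.
4) Over a fixed finite field, any algorithm that beats $nw^\omega$ by a polynomial factor, on square chains of polynomial length, would detect triangles in $N$-vertex graphs in randomized time polynomially below $N^\omega$.
\end{abstract}

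\section{Introduction}

In the {\it matrix-chain multiplication} problem we are given dimensions $w_0,\dots,w_n$, and want to evaluate $A_1A_2\cdots A_n$, where $A_j$ is a $w_{j-1}\times w_j$ matrix. The product of an $x\times y$ matrix and a $y\times z$ matrix is charged $xyz$, and we look for a parenthesization of least total charge. We call that least charge $\OPT$.

Parenthesizations correspond to triangulations of a node-weighted polygon. Using this correspondence, Hu and Shing \cite{HS} compute $\OPT$ in $O(n\log n)$ time, and Yao \cite{YAO} gives a simpler $O(n^2)$-time method. Le and Gusfield \cite{LG} prove that the simpler method works for every {\it monotonic} triangle-weight function. Their result suggests weighting a triangle by the true cost of the product it represents, with fast matrix multiplication allowed.

Whatever weights are used, the problem assumes that the chain is evaluated by $n-1$ separate matrix products. An algorithm need not work that way. It could form no intermediate product at all, and it could share work among distant parts of the chain. Sharing can be very effective in similar problems. Multiplying one $w\times w$ matrix by $w$ vectors, for example, costs polynomially less than $w$ separate matrix-vector products. So we ask whether the best parenthesization is close to the best {\it computation}.

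For unrestricted arithmetic circuits, one lower bound comes from fixing most of the matrices, so that a single product remains. This gives the right exponent when $n$ is constant; see Wang, Cao, Li and Gao \cite[Proposition 36]{WCLG} for matrix cycles. However, it accounts only for the {\it most expensive} product, while a parenthesization pays for the {\it sum}. For $n$ square matrices, this bound and the size of the input give $\Omega(w^\omega+nw^2)$, against an upper bound of $nw^{\omega+o(1)}$. We know of no earlier result that closes this gap.

For circuits without subtraction, Jerrum and Snir \cite{JS} give exact bounds for iterated products of square matrices, and Komarath, Pandey and Rahul \cite{KPR} give the order of growth for every fixed pattern graph. These proofs rely on the fact that a circuit can never get rid of an unwanted monomial. That is false for monotone {\it Boolean} circuits, where $x\wedge x=x$ and $x\vee(x\wedge y)=x$. In that model the classical method is known to be optimal for {\it two} matrices \cite{PRATT,PAT,MG}. We know of no corresponding result for long chains.

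\medskip
We establish the following four results.

1) A parenthesization called the {\it fan}, carried out with fast matrix multiplication, is within a factor $O(m^\varepsilon)$ of every arithmetic circuit, where $m=\min_j w_j$ (Theorem \ref{tmain}). This holds for all lengths and all dimensions, even if the competing circuit gets its additions for free. Over an infinite field it may also divide.

2) A chain of $n$ square matrices requires $\Omega(nw^\omega)$ arithmetic operations (Corollary \ref{csquare}).

3) A monotone Boolean circuit needs $\OPT/8$ AND gates when $m\ge2$. It also needs $(1-m/m')^2\,\OPT$ AND gates, where $m'$ is the second smallest dimension (Corollary \ref{cbool}).

4) For square chains of polynomial length over a finite field, a polynomial improvement by {\it any} algorithm would make triangle detection faster than matrix multiplication (Theorem \ref{tram}).

\medskip
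The first two results determine the cost of a chain in terms of the cost of single products. They do not determine $\omega$.

\subsection{Basic definitions and tools}

Throughout, $n\ge2$. The polygon has nodes $0,\dots,n$, and node $j$ has weight $w_j$. Node indices are taken modulo $n+1$, and {\it side} $j$ joins nodes $j-1$ and $j$. Sides $1,\dots,n$ represent the input matrices, and side $0$ represents the output.

Fix a node $p$ of smallest weight $m$. The {\it fan} is the triangulation that joins $p$ to every other node. It evaluates $A_1\cdots A_p$ from right to left, evaluates $A_{p+1}\cdots A_n$ from left to right, and multiplies the two results if both are present. For each side $j$ that does not contain $p$, it performs one product whose dimensions are $m$, $w_{j-1}$ and $w_j$ in some order. Hence
\[
\OPT\ \le\ \FAN\ :=\ m\sum_{j:\ p\notin\{j-1,j\}} w_{j-1}w_j .
\]
The fan is a classical approximation to the best parenthesization \cite{CHANDRA,LKB}.

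Fix a field $K$. An {\it arithmetic circuit} starts from variables and constants, and uses the binary operations $+$, $-$ and $\times$. When $K$ is infinite, it may also divide by nonzero rational functions. An operation is {\it essential} if it is a multiplication or a division, other than by a constant. We let $L$ be the least number of essential operations in a circuit that computes all entries of $A_1\cdots A_n$.

For positive integers $\alpha,\beta,\gamma$, consider the product of a $b^\alpha\times b^\beta$ matrix and a $b^\beta\times b^\gamma$ matrix. Let $\omega(\alpha,\beta,\gamma)$ be the infimum of those $\tau$ for which this product has division-free circuits with $O(b^\tau)$ operations in total. This function is symmetric in its three arguments \cite{LR}, and $\omega=\omega(1,1,1)$.

The {\it rank} of a bilinear map in two sets of variables $X$ and $Y$ is the least number of products of a linear form in $X$ with a linear form in $Y$ whose span contains all the outputs. The map has {\it border rank} at most $S$ if it is the value at $t=0$ of a bilinear map that has coefficients in $K[t]$ and rank at most $S$ over $K(t)$. Setting variables to zero, or discarding outputs, does not increase border rank.

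We use three published results.

\begin{Fact}[Baur and Strassen \cite{BS}]
\label{fbs}
If a polynomial can be computed with $M$ essential operations, then all of its first partial derivatives can be computed together with $3M$ essential operations. If the first circuit has no divisions, neither does the second.
\end{Fact}

\begin{Fact}[Sch\"onhage \cite{SCH}; see \cite{LR,HP} for the rectangular form]
\label{fsum}
Let $b\ge2$ be an integer. If $r$ matrix products in disjoint sets of variables, each with dimensions $b^\alpha,b^\beta,b^\gamma$, together have border rank at most $S$, then $r\,b^{\omega(\alpha,\beta,\gamma)}\le S$.
\end{Fact}

\begin{Fact}[Lotti and Romani \cite{LR}; see also \cite{HP}]
\label{flong}
As $x\to\infty$, $\ \omega(1,1,x)-x\to1$.
\end{Fact}

\section{A Chain Contains Many Independent Products}

Fact \ref{fsum} limits the work that can be shared among {\it independent} products. We would therefore like to find about $n$ independent products inside the chain. The obstacle is that the chain has only one output matrix, which is in general too small to hold their results.

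\subsection{The key observation}

We close the chain into a cycle and differentiate.\footnote{Differentiation has been used in reductions from matrix multiplication since \cite{BS}. Here we use it to obtain a separate product from every side of the polygon at once.} Let $A_0$ be a new $w_n\times w_0$ matrix of variables. For each side $j$, let
\[
G_j=A_{j+1}A_{j+2}\cdots A_{j-1}
\]
be the product, in cyclic order, of the $n$ matrices other than $A_j$. Then $G_j$ is a $w_j\times w_{j-1}$ matrix, and $G_0$ is the original chain.

\begin{Lemma}
\label{lall}
All of $G_0,\dots,G_n$ can be computed together with $6L$ essential operations. Moreover,
\begin{equation}
\label{esize}
\sum_{j=0}^n w_{j-1}w_j\le 6L .
\end{equation}
\end{Lemma}

\begin{Proof}
Every value in a circuit is a linear combination of $1$, the variables, and the results of the essential operations. So a circuit that computes $d$ linearly independent homogeneous polynomials of degree $n\ge2$ has at least $d$ essential operations. The entries of $G_0,\dots,G_n$ are such polynomials, because no two of them share a monomial. In particular, $w_0w_n\le L$.

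It follows that $T=\tr(G_0A_0)$ can be computed with $L+w_0w_n\le2L$ essential operations. Since $T=\tr(G_jA_j)$ for every $j$, the derivatives of $T$ with respect to the entries of $A_j$ are the entries of $G_j$. Fact \ref{fbs} gives the first claim. Applying the counting argument above to this new circuit gives (\ref{esize}).
\end{Proof}

\begin{Theorem}
\label{tdirect}
Suppose $m\ge3$. Let $h=\lfloor m/3\rfloor$ and $u_j=\lfloor w_j/3\rfloor$. For each node $j$, let $X_j$ be an $h\times u_j$ matrix and $Y_j$ a $u_j\times h$ matrix, with all entries distinct variables. Then the $n+1$ independent products $Y_jX_{j-1}$ together have border rank at most $12L$.
\end{Theorem}

\begin{Proof}
Among the $w_j$ coordinates at node $j$, choose three disjoint blocks, of sizes $h$, $u_j$ and $u_j$. For every side $j$, substitute
\begin{equation}
\label{esub}
A_j=\begin{pmatrix} I_h & X_j & 0\\ 0&0&0\\ Y_{j-1}&0&0\end{pmatrix},
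\end{equation}
with zeros in any remaining rows and columns.

Consider block $(3,2)$ of $G_j$. It is a sum over sequences of blocks that begin with block 3 at node $j$, and end with block 2 at node $j-1$. In (\ref{esub}), nothing leaves block 2 and nothing enters block 3. So the only nonzero term uses block 1 at every intermediate node, and that term is
\[
Y_j\,I_h\cdots I_h\,X_{j-1}=Y_jX_{j-1}.
\]

It remains to turn the circuit of Lemma \ref{lall} into a bound on border rank. We follow Strassen's method of keeping only the terms of degree two \cite{STR}. Let $a$ be the input obtained from (\ref{esub}) by setting all $X_j$ and $Y_j$ to zero. The circuit might divide by zero at $a$, so we perturb that point. If $K$ is infinite, choose a vector $d$ over $K$ such that, at $a+d$, every rational function in the circuit is defined and every divisor is nonzero. The same then holds at $a+td$ over $K(t)$. If $K$ is finite there are no divisions, and we take $d=0$.

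Now add $td$ to the substitution (\ref{esub}). Each value $f$ in the circuit becomes a power series over $K(t)$ in the entries of the $X_j$ and $Y_j$. Write $f_i$ for its part of degree $i$. For a product $fg$, and for a quotient $q=f/g$, we have
\[
(fg)_2=f_0g_2+g_0f_2+f_1g_1,\qquad q_2=(f_2-q_0g_2-q_1g_1)/g_0 .
\]
Thus each essential operation introduces one new product of two linear forms. By induction, all the parts of degree two lie in the span of $6L$ such products.

Keep only the monomials that have one $X$-variable and one $Y$-variable. Each of the $6L$ products then becomes a sum of two bilinear products. So the bilinear parts of the $(3,2)$ blocks of the $G_j$ have rank at most $12L$ over $K(t)$. Their coefficients lie in $K[t]$, because the entries of $G_j$ are polynomials. At $t=0$ they are the products $Y_jX_{j-1}$.
\end{Proof}

\begin{Corollary}
\label{csquare}
If all dimensions equal $w\ge6$, then $L\ge (n+1)\lfloor w/3\rfloor^{\omega}/12$. Hence $L=\Omega(nw^\omega)$ for all square chains.
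\end{Corollary}

\begin{Proof}
Apply Fact \ref{fsum} to Theorem \ref{tdirect}, with $r=n+1$ and $b=\lfloor w/3\rfloor$. For $w<6$, use (\ref{esize}).
\end{Proof}

\section{The Fan is Nearly Optimal}

Up to constant factors in the dimensions, every product performed by the fan appears in Theorem \ref{tdirect}. However, Fact \ref{fsum} applies to products of equal shape, and a chain can have any number of different shapes. We will see that very long shapes are paid for by (\ref{esize}), and that the others fall into a bounded number of classes.

\begin{Theorem}
\label{tmain}
For every field $K$ and every $\varepsilon>0$ there is a constant $c$ with the following property. For all $n\ge2$ and all dimensions $w_0,\dots,w_n$, the fan can be carried out, with a separate division-free circuit for each of its products, in at most $c\,m^\varepsilon L$ operations in total.
\end{Theorem}

\begin{Proof}
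Fix an integer $k\ge3/\varepsilon$. By Fact \ref{flong}, there is a positive integer $x$ with $\omega(1,1,x)<x+1+1/k$. Put $\kappa=kx$. Then a product with dimensions $b^k,b^k,b^\kappa$, in any order, takes $O(b^{k+\kappa+1})$ operations. All constants in this proof depend only on $K$ and $k$.

If $m<3\cdot2^k$, use the classical method for every product. This takes at most $2\,\FAN\le12mL=O(L)$ operations, by (\ref{esize}).

So assume $m\ge3\cdot2^k$. Define $h$ and $u_j$ as in Theorem \ref{tdirect}, and let $b=\lfloor h^{1/k}\rfloor\ge2$. Then $b^k\le h$, and $m<3(b+1)^k=O(b^k)$. For each node $j$, let $\alpha_j\ge k$ be the integer with
\[
b^{\alpha_j}\le u_j<b^{\alpha_j+1}.
\]
Note that $w_j<3b^{\alpha_j+1}$.

We will cut products into block products of equal shape, padding with zeros where needed. Adding up the results at most doubles the cost, since a block product already takes at least one operation for each entry of its output. There are two cases for the product that the fan performs at side $j$.

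Case 1) $\max(\alpha_{j-1},\alpha_j)\ge\kappa$. Cut the dimension $m$ into $O(1)$ pieces of size $b^k$. Cut the larger of $w_{j-1},w_j$ into pieces of size $b^\kappa$, and the other into pieces of size $b^k$. Each of these two dimensions is at least as large as its pieces, so there are $O(w_{j-1}w_j/b^{k+\kappa})$ block products. Together they take $O(b\,w_{j-1}w_j)$ operations. By (\ref{esize}), the total over all sides in this case is $O(bL)$.

Case 2) $\max(\alpha_{j-1},\alpha_j)<\kappa$. Group these sides by the pair $(\alpha,\beta)=(\alpha_j,\alpha_{j-1})$. There are at most $\kappa^2$ groups. Consider a group with $r$ sides. The products of Theorem \ref{tdirect} contain $r$ independent products with dimensions $b^\alpha,b^k,b^\beta$. So by Fact \ref{fsum},
\[
r\,b^{\omega(\alpha,k,\beta)}\le12L .
\]
Each product of the fan in this group can be cut into $O(b^2)$ block products with these dimensions, in some order. Each block product takes $O(b^{\omega(\alpha,k,\beta)+1})$ operations, and the constant is uniform because only finitely many pairs $(\alpha,\beta)$ occur. Therefore the group takes $O(b^3L)$ operations.

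Summing over both cases, the fan takes $O(b^3L)$ operations, and $b^3\le m^{3/k}\le m^\varepsilon$.
\end{Proof}

\section{Monotone Circuits for Boolean Chains}

We now consider Boolean matrices, and circuits made of two-input AND and OR gates. We count only the AND gates, which play the role of the multiplications. The best parenthesization gives a circuit with $\OPT$ AND gates.

\begin{Theorem}
\label{tbool}
For every integer $h$ with $1\le h\le m$, every monotone circuit for the Boolean product $A_1\cdots A_n$ has at least
\[
h\sum_{j:\ p\notin\{j-1,j\}}(w_{j-1}-h)(w_j-h)
\]
AND gates.
\end{Theorem}

We view an input as a set of edges in a directed graph with layers $V_0,\dots,V_n$, where $|V_j|=w_j$. The edges from $V_{j-1}$ to $V_j$ are the ones of $A_j$. Each output says whether there is a path from a given vertex of $V_0$ to a given vertex of $V_n$. Variables and constants count as gates. A gate {\it accepts} an edge set if it has value 1 on that set, and otherwise {\it rejects} it. By monotonicity, a gate that accepts a set accepts all of its supersets.

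\paragraph*{Finding distinct gates}

A {\it test} is a triple $(\pi,P,Q)$ of edge sets with three properties: $\pi$ is a path from $V_0$ to $V_n$; $\pi\subseteq P\cup Q$; and neither $P$ nor $Q$ contains a path between the two ends of $\pi$. The next lemma adapts the gate-elimination arguments of \cite{PAT,MG}. Descending through a circuit with an accepted path and a rejected graph is also the idea behind \cite{KW}.

\begin{Lemma}
\label{ltest}
An AND gate can be assigned to every test, so that tests $(\pi,P,Q)$ and $(\pi',P',Q')$ receive different gates whenever
\begin{equation}
\label{esep}
\pi'\subseteq P,\qquad\text{or}\qquad \pi'\subseteq Q,\qquad\text{or}\qquad P'\subseteq P\cap Q .
\end{equation}
\end{Lemma}

\begin{Proof}
The output for the ends of $\pi$ accepts $\pi$, and rejects both $P$ and $Q$. Assign to the test the first gate $g$, in a topological order, that has these three properties.

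Gate $g$ is not a constant. It is not a variable, because $\pi\subseteq P\cup Q$. It is not an OR gate, because an input of $g$ that accepts $\pi$ would have the same three properties. So $g$ is an AND gate, and both of its inputs accept $\pi$. Each of $P$ and $Q$ is rejected by some input of $g$, and by the choice of $g$, neither input rejects both. Hence one input accepts $P$ and rejects $Q$, and the other accepts $Q$ and rejects $P$.

Suppose $g$ is also assigned to $(\pi',P',Q')$. Then $g$ accepts $\pi'$, so $\pi'$ is contained in neither $P$ nor $Q$. Also, one input of $g$ accepts $P'$. That input rejects $P$ or $Q$, so $P'\not\subseteq P\cap Q$.
\end{Proof}

We call two tests {\it separated} if (\ref{esep}) holds for them in at least one order. To prove Theorem \ref{tbool}, it suffices to construct the stated number of pairwise separated tests.

\paragraph*{Constructing the tests}

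For $1\le s\le h$, let {\it lane} $s$ consist of the $s$-th vertex of every layer. A vertex is {\it outer} if it is on no lane and is not in $V_p$. An edge is {\it outer} if both of its ends are outer. Let $E_s$ be the set of edges that have one end on lane $s$, and whose other end is either on lane $s$ or outer. Fix any linear order on the outer edges.

There is one {\it input test} $(e,s)$ for each outer edge $e$ and each lane $s$. Its path $\pi$ uses $e$, and is on lane $s$ in every layer that $e$ does not touch. Its two sets are
\[
P=\{\text{outer edges } e'\le e\}\ \cup\ \bigcup_{r\ne s}E_r,
\qquad Q=(P\cup\pi)\setminus\{e\}.
\]
We check that this is a test. Clearly $\pi\subseteq P\cup Q$. Since $n\ge2$, at least one end of $\pi$ is on lane $s$, and no edge of $P$ touches that lane. So $P$ does not connect the ends of $\pi$. The only edges of $Q$ that touch lane $s$ are edges of $\pi$. A path in $Q$ between the ends of $\pi$ must therefore follow $\pi$ forward to the tail of $e$, and backward to the head of $e$. It would have to use $e$, which is not in $Q$.

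If $p=0$ or $p=n$, side $0$ contains $p$, and we use no other tests. Suppose $0<p<n$. Call an edge {\it left} if it lies between $V_0$ and $V_p$, and {\it right} otherwise. Let $O^L$ and $O^R$ be the left and right outer edges, and split $E_s$ into $E_s^L$ and $E_s^R$ in the same way. Let $F_s^L(y)$ consist of the edges of $E_s^L$ whose outer end, if they have one, lies in $V_0\setminus\{y\}$. Let $F_s^R(z)$ consist of the edges of $E_s^R$ whose outer end, if they have one, lies in $V_n\setminus\{z\}$.

There is one {\it output test} $(y,z,s)$ for each outer $y\in V_0$, each outer $z\in V_n$, and each lane $s$. Its path $\pi$ starts at $y$, is on lane $s$ in layers $1,\dots,n-1$, and ends at $z$. Its two sets are
\begin{align*}
P&=O^L\ \cup\ \bigcup_{r\le s}\bigl(E_r^L\cup F_r^R(z)\bigr),\\
Q&=O^L\ \cup\ \bigcup_{r<s}\bigl(E_r^L\cup F_r^R(z)\bigr)\ \cup\ F_s^L(y)\cup E_s^R\cup O^R .
\end{align*}
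Again we check that this is a test. The left edges of $\pi$ are in $P$, and its right edges are in $Q$. No edge of $P$ enters $z$. Now follow a path in $Q$ from $y$. Every left edge of $Q$ that enters lane $s$ starts on that lane or in $V_0\setminus\{y\}$, so the path avoids lane $s$ through layer $V_p$. The only other vertices of $V_p$ touched by $Q$ are on lanes $r<s$, so the path reaches $V_p$ on such a lane. From there it can only use edges of $F_r^R(z)$, and so it does not reach $z$.

For $j\ne0$, a side $j$ that does not contain $p$ gives $h(w_{j-1}-h)(w_j-h)$ input tests. Side $0$, if it does not contain $p$, gives $h(w_n-h)(w_0-h)$ output tests. The following lemma therefore completes the proof of Theorem \ref{tbool}.

\begin{Lemma}
Every two of these tests are separated.
\end{Lemma}

\begin{Proof}
In each case, the primed sets belong to the primed test.

Case 1) Two input tests $(e',s')$ and $(e,s)$, where we may assume $e'\le e$. If $s'\ne s$, then $\pi'\subseteq E_{s'}\cup\{e'\}\subseteq P$. If $s'=s$, then $e'<e$, and $P'\subseteq P\setminus\{e\}\subseteq P\cap Q$.

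Case 2) Two output tests $(y',z',s')$ and $(y,z,s)$, where we may assume $s'\le s$. If $z'\ne z$, then $\pi'\subseteq E_{s'}^L\cup F_{s'}^R(z)\subseteq P$. If $z'=z$ and $s'<s$, then $P'\subseteq P\cap Q$. Otherwise $z'=z$, $s'=s$ and $y'\ne y$, so $\pi'\subseteq F_s^L(y)\cup E_s^R\subseteq Q$.

Case 3) An input test $(e',s')$ and an output test $(y,z,s)$. If $s'\ne s$, then $\pi\subseteq E_s\subseteq P'$. So assume $s'=s$, and recall that $e'$ does not touch $V_p$. If $e'$ is a left edge, then $\pi'$ stays on lane $s$ from $V_p$ onward, so $\pi'\subseteq O^L\cup E_s^L\cup F_s^R(z)\subseteq P$. If $e'$ is a right edge, then $\pi'$ stays on lane $s$ up to $V_p$, so $\pi'\subseteq F_s^L(y)\cup E_s^R\cup O^R\subseteq Q$.
\end{Proof}

\begin{Corollary}
\label{cbool}
Let $M$ be the least number of AND gates in a monotone circuit for the Boolean chain, and let $m'=\min_{j\ne p}w_j$. Then
\[
(1-m/m')^2\,\OPT\ \le\ M\ \le\ \OPT .
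\]
If $m\ge2$, then also $M\ge\OPT/8$.
\end{Corollary}

\begin{Proof}
For $j\ne p$ we have $w_j-h\ge(1-h/m')w_j$. So Theorem \ref{tbool} gives
\[
M\ \ge\ \frac hm\Bigl(1-\frac h{m'}\Bigr)^2\FAN\ \ge\ \frac hm\Bigl(1-\frac h{m'}\Bigr)^2\OPT .
\]
The first claim is the case $h=m$. For the second, take $h=\lceil m/3\rceil$, and use $m'\ge m$. When $m\ge2$, the ratio $\lambda=h/m$ lies in $[1/3,1/2]$, and $\lambda(1-\lambda)^2\ge1/8$ on that interval.
\end{Proof}

We have not been able to determine the leading constant when the two smallest dimensions are comparable. It may be that $M=\OPT$ for every chain.

\section{Algorithms That Are Not Circuits}

Fact \ref{fbs} is not available for general algorithms. For square chains we can instead give a reduction from triangle detection, which can be solved in $N^{\omega+o(1)}$ time by matrix multiplication \cite{IR}. The reduction uses the standard device of stopping a recursive multiplication algorithm partway.

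\begin{Theorem}
\label{tram}
Let $K$ be a fixed finite field with exponent $\omega$, and let $a>0$ and $2\le\tau<\omega$ be constants. Suppose that a word-RAM algorithm, possibly randomized with bounded error, multiplies $\lceil w^a\rceil$ matrices of size $w\times w$ over $K$ in $O(w^{a+\tau})$ time. Then for some $\delta>0$, triangles in $N$-vertex graphs can be detected in randomized $O(N^{\omega-\delta})$ time.
\end{Theorem}

\begin{Proof}
Form $X$, $Y$ and $Z$ from three copies of the adjacency matrix, replacing each 1 by an independent, uniformly random element of $K$. If the graph has no triangle, then $\tr(XYZ)=0$. Otherwise the trace is a nonzero trilinear form in the random elements, so it is nonzero with probability at least $(1-1/|K|)^3\ge1/8$. Hence it suffices to compute a constant number of such traces.

Given $\varepsilon>0$, fix a bilinear algorithm for $q\times q$ matrices with $R$ products, where $q^2<R\le q^{\omega+\varepsilon}$. For large $h$, put $w=4h$, and let $\ell$ be the largest integer with $R^\ell+2\le w^a$. Consecutive values of $q^\ell h$ differ by a bounded factor, so by adding isolated vertices we may assume $N=q^\ell h$. Applying the algorithm recursively for $\ell$ levels gives
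\[
\tr(XYZ)=\sum_{i=1}^{R^\ell}\tr(X_iY_iZ_i),
\]
where the $X_i$, $Y_i$ and $Z_i$ are $h\times h$ matrices that can all be computed in $O(R^\ell h^2)$ time. For $1\le j\le\lceil w^a\rceil$, let
\[
A_j=\begin{pmatrix} I&X_j&0&0\\ 0&0&Y_{j-1}&0\\ 0&0&0&Z_{j-2}\\ 0&0&0&I\end{pmatrix},
\]
where a block whose index is out of range is zero. Block $(1,4)$ of the product of these matrices is $\sum_iX_iY_iZ_i$. So we obtain $\tr(XYZ)$ in $O(w^{a+\tau})$ time.

Finally, $N^{\omega+\varepsilon}\ge R^\ell h^{\omega+\varepsilon}=\Omega(w^{a+\omega+\varepsilon})$. The running time is therefore $O(N^\sigma)$, where
\[
\sigma=(\omega+\varepsilon)\,\frac{a+\tau}{a+\omega+\varepsilon}.
\]
Since $\tau<\omega$, we have $\sigma<\omega$ when $\varepsilon$ is small enough.
\end{Proof}

\end{document}
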